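# Positive Attractiveness in Endogenous Learning: Identification and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a uniformly strict Berk-Nash equilibrium is *positively attractive*, meaning that play converges to it with positive probability from every full-support prior. Actions and outcomes are finite, and the agent's models agree with the truth about which outcomes are possible. If every action distinguishes every pair of models, all such equilibria are positively attractive, whatever the payoffs and the discount factor. If actions may confound a single pair of models, the question is undecidable. It is $\Pi^0_2$-complete with nine models, nine outcomes, and an unrestricted finite number of actions, for every fixed rational discount factor, even when the agent is correctly specified.

Keywords: Misspecified learning, Berk-Nash equilibrium, identification, undecidability

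## 1 Introduction

A Bayesian agent whose actions determine what they observe may never gather the evidence that would lead them to a given equilibrium. A stable equilibrium can therefore be out of reach from some initial beliefs. We study which stable equilibria can be reached from all of them.

Fudenberg, Lanzani, and Strack (2021), henceforth FLS, characterize uniform stability: an action has this property exactly when it is a uniformly strict Berk-Nash equilibrium. They also introduce positive attractiveness, and give sufficient conditions for it in three settings: subjectively exogenous outcomes, strongly supermodular problems, and subjective bandits with a patient agent. We determine how far these conditions extend, and whether they can be completed to a characterization. Throughout we keep their assumption that the agent's models and the truth have the same supports.

Say that an action *confounds* two models if they predict the same outcome distribution for it, and that a problem is *identified* if no action confounds any two models. Theorem 1 gives a sufficient condition which implies that, in an identified problem, every uniformly strict equilibrium is positively attractive. Subjectively exogenous and strongly supermodular problems are both identified. Theorem 2 shows that, for finitely many models in convex position, identification is also necessary for this conclusion to hold for all payoffs and true distributions. Theorem 3 shows that, for a given prior, enough patience can replace identification.

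Our main result, Theorem 4, shows that there is no effective characterization beyond the identified case. Deciding positive attractiveness with one confounded pair among nine models is exactly as hard as deciding whether a computer program halts on all inputs. Thus every enumerable list of checkable sufficient conditions misses some positively attractive equilibria, and every such list of obstructions misses some failures. Nor is there a computable lower bound on the probability of reaching a positively attractive equilibrium.

These negative conclusions hold for a myopic, correctly specified agent, whose choices are easy to compute and whose beliefs converge almost surely. The difficulty lies in determining which beliefs the agent can reach.

### 1.1 Related Work

Berk-Nash equilibrium is due to Esponda and Pouzo (2016). Esponda, Pouzo, and Yamamoto (2021) obtain convergence to robustly attracting sets with positive probability from some prior. Frick, Iijima, and Ishii (2023) give conditions for local and global stability, and Jin (2026) refines the limit-point and stability results of FLS for analytic models. The closest results to ours are Theorems 4–6 of FLS. (We use the numbering of their December 2020 version.)

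Slivkins, Xu, and Zuo (2025) show that a greedy algorithm in a finite, correctly specified bandit has sublinear regret for all warm-up data exactly when a "self-identifiability" condition holds. The hypothesis of Theorem 1 is a Bayesian relative of that condition. Their result concerns whether failure is impossible, while Theorem 4 concerns whether success is possible.

Our positive results follow FLS in first reaching a region of beliefs and then staying there. For the first step we use the theory of correctly specified learning in Easley and Kiefer (1988) and Aghion et al. (1991). Satpathy (2026) also transfers reachability from an auxiliary probability law, in a reinforcement learning model where every feasible action always has positive probability.

Reductions from counter machine mortality are used for piecewise affine maps by Blondel et al. (2001) and Ben-Amram (2013). Madani, Hanks, and Condon (2003) prove undecidability for planning with a hidden state that changes over time. Here the hidden state is fixed, so Bayesian updates commute, and the agent must find each step of the computation optimal. Our construction uses two classical tools: the quadratic scoring rule (Brier, 1950), and the invariance of cross ratios under row and column scaling (see Mosteller, 1968).

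## 2 The Model

### 2.1 Setup

**Actions, Outcomes and Models** Each period the agent takes an action $b$ in a finite set $A$, observes an outcome $y$ in a finite set $Y$ drawn from $p^*_b$, and receives $u(b,y)$. A *model* is an element $p=(p_b)_{b\in A}$ of $\Delta(Y)^A$. The agent entertains a compact set $\Theta$ of models, and is *correctly specified* if $p^*\in\Theta$. A *problem* is a tuple $(A,Y,\Theta,u,p^*)$, and a *prior* is a belief $\mu_0$ with support $\Theta$.

**Assumption 1.** For all $p\in\Theta$ and $b\in A$, the distributions $p_b$ and $p^*_b$ have the same support.

This is Assumption 1(i) of FLS, and we maintain it throughout. We do not need their condition on the decay of the prior.

**Behavior** Write $U(b,p)=\sum_y p_b(y)u(b,y)$ and $U(b,\nu)=\int U(b,p)\,d\nu(p)$. The agent updates by Bayes rule, holds belief $\mu_t$ after $t$ periods, and discounts with factor $\beta\in[0,1)$. Let $V(\nu)$ be the maximal subjective expectation of $(1-\beta)\sum_{t\ge1}\beta^{t-1}u(a_t,y_t)$. An action is *optimal* at $\nu$ if it attains the maximum in the Bellman equation, and an *optimal policy* $\pi$ selects an optimal action at each belief. The true law of the history is $\mathbb P_\pi$.

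### 2.2 Equilibrium and Confounding

Let $H(q,q')=-\sum_y q(y)\log q'(y)$. The KL minimizers for action $a$ are
$$\hat\Theta(a)=\operatorname*{argmin}_{p\in\Theta}H(p^*_a,p_a).$$

**Definition 1.** Action $a$ is a *Berk-Nash equilibrium* (BN-E) if it maximizes $U(\cdot,\nu)$ for some $\nu\in\Delta(\hat\Theta(a))$. It is a *uniformly strict* BN-E if it is the unique maximizer for every such $\nu$. It is *positively attractive* if $\mathbb P_\pi[a_t=a\text{ for all large }t]>0$ for every prior and every optimal policy.

Let $\mathcal E_b(p)=\{q\in\Theta:q_b=p_b\}$. These sets partition $\Theta$, and we call them *$b$-classes*.

**Definition 2.** Action $b$ *confounds* two distinct models if they lie in the same $b$-class. The set $\Theta$, and any problem that uses it, is *identified* if no action confounds any pair. Action $b$ is *self-confirming under $p$* if it maximizes $U(\cdot,\nu)$ for some $\nu\in\Delta(\mathcal E_b(p))$.

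## 3 Sufficient Conditions for Positive Attractiveness

### 3.1 Identification

**Theorem 1.** *Let $a$ be a uniformly strict BN-E. Suppose that for some $p\in\hat\Theta(a)$, no action other than $a$ is self-confirming under $p$. Then $a$ is positively attractive for every discount factor.*

The proof imagines that the data come from a model near $p$. The agent is then correctly specified, so they eventually take only self-confirming actions, and become confident in models that support $a$. Some finite history produces that confidence. By Assumption 1 the same history has positive probability under $p^*$, and after it the agent plays $a$ forever with positive probability.

In an identified problem, the actions that are self-confirming under $p$ are the best replies to $p$. This gives the following.

**Corollary 1.** *In an identified problem, every uniformly strict BN-E is positively attractive for every discount factor.*

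When outcomes are subjectively exogenous, a model is determined by its prediction for any one action. So under Assumption 1, Corollary 1 contains Theorem 4 of FLS. In a strongly supermodular problem, distinct models are strictly ranked by stochastic dominance under every action. The corollary then covers all uniformly strict equilibria, whereas their Theorem 6 concerns the highest and lowest actions.

Assumption 1 cannot simply be dropped. Example 9 of FLS is identified, and has a uniformly strict BN-E that is not positively attractive. There, two actions objectively rule out an outcome that the agent considers possible.

Say that a finite $\Theta$ is in *convex position* if, for all $b\in A$ and $p\in\Theta$, the distribution $p_b$ is an extreme point of the convex hull of $\{q_b:q\in\Theta\}$. This holds, for example, if the distinct predictions for each action are linearly independent.

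**Theorem 2.** *Suppose $\Theta$ is finite, in convex position, and not identified. Then there are payoffs $u$, a true model $p^*\in\Theta$, and a uniformly strict BN-E that is not positively attractive for any discount factor.*

Thus, in this class, identification is the exact condition on $\Theta$ under which the conclusion of Corollary 1 holds for all $u$ and $p^*$.

### 3.2 Patience

**Theorem 3.** *For every problem and prior there is $\bar\beta<1$ such that, if $\beta\ge\bar\beta$, play under any optimal policy converges with positive probability to each uniformly strict BN-E.*

For uniformly strict equilibria, this removes the independence across actions assumed in Theorem 5 of FLS. By Theorem 2, the threshold cannot in general be chosen independently of the prior.

## 4 One Confounded Pair

Theorem 2 leaves open the possibility of a characterization that uses the payoffs. We now rule out any effective one.

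Call a problem *nearly identified* if it has nine models and nine outcomes, its payoffs are rational, its probabilities are positive and rational, and exactly one pair of models is confounded by some action. The number of actions is unrestricted.

A property of an input $x$ is $\Pi^0_2$ if it has the form $\forall k\,\exists t\,R(x,k,t)$ with $R$ decidable. It is *$\Pi^0_2$-complete* if, in addition, every $\Pi^0_2$ property computably reduces to it. Neither such a property nor its negation is computably enumerable.

**Theorem 4.** *Fix a rational $\beta\in[0,1)$. Deciding whether a uniformly strict BN-E $a$ of a nearly identified problem is positively attractive is $\Pi^0_2$-complete. This remains true when restricted to correctly specified problems. It also remains true when restricted instead to problems in which $a$ is the only BN-E.*

The proof makes the agent simulate a *two-counter machine*. Such a machine has states $0,1,\dots,\bar s$, where $0$ is the halting state and $\bar s\ge1$. A *configuration* is $x=(x_1,x_2,x_3)$, with counters $x_1,x_2\in\{0,1,2,\dots\}$ and state $x_3$. It is *live* if $x_3\ne0$, in which case its *label* is
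$$e=(\min\{x_1,1\},\min\{x_2,1\},x_3)\in\{0,1\}^2\times\{1,\dots,\bar s\}.$$
The machine assigns an integer vector $v(e)$ to each label and moves from $x$ to $x+v(e)$. Each move changes the counters by at most one and leads to another configuration. The machine is *mortal* if it halts from every configuration. Mortality is $\Pi^0_2$-complete (Kurtz and Simon, 2007; see Lemma 4 below).

**Proposition 1.** *From a two-counter machine $M$ and a rational $\bar\beta\in[0,1)$ one can compute the components $(A,Y,\Theta,u)$ of a nearly identified problem, an action $a$, and a model $\hat p\in\Theta$ with the following properties. For every $\beta\le\bar\beta$ and every strictly positive $p^*$ with $p^*_a=\hat p_a$:*

*(i) $a$ is a uniformly strict BN-E.*

*(ii) If $M$ is mortal, $a$ is positively attractive.*

*(iii) If $M$ is not mortal, there is a nonempty open set of priors from which no optimal policy ever plays $a$.*

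In the construction, eight models form a $2\times4$ table, and $\hat p$ is a near copy of one of them. Every action other than $a$ is a report of a probability distribution on the table. Reports are rewarded by a quadratic scoring rule, and each report also determines the experiment that the agent observes.

The main obstacle is that a posterior probability that can rise after some outcome must fall after another, so it cannot serve as a counter. We instead store the configuration in the three cross ratios of the posterior on the table. There are experiments that multiply these ratios by prescribed amounts after *every* informative outcome. The randomness of the outcome only rescales rows and columns.

When the rows and columns are sufficiently balanced, the agent's report reveals the current label and triggers the next move of the machine. Otherwise the machine waits, and some sequence of outcomes restores the balance. A report that reads a halting or invalid configuration triggers an experiment that separates $\hat p$ from its copy. So an agent who doubts $\hat p$ can come to believe in it only if the computation stops.

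**Corollary 2.** *Fix a rational $\beta\in[0,1)$, and consider uniformly strict BN-E $a$ of correctly specified, nearly identified problems.*

*(i) No computably enumerable list of decidable sufficient conditions for positive attractiveness covers every case in which it holds. The same is true of sufficient conditions for its failure.*

*(ii) No algorithm assigns to every such equilibrium and rational prior a rational $f>0$ such that, whenever $a$ is positively attractive, play under some optimal policy converges to $a$ with probability at least $f$.*

## 5 Concluding Remarks

**Nearly Exogenous Outcomes** By taking the constant $\rho$ in the construction close to 1, we can make all ratios $p_b(y)/p_{b'}(y)$, for $p\in\Theta$, arbitrarily close to 1. So Theorem 4 applies to agents who think their actions have an arbitrarily small effect on outcomes. If they think the effect is zero, every uniformly strict BN-E is positively attractive.

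**Scope of the Lower Bound** The number of actions grows with the machine, and the likelihoods satisfy exact multiplicative identities. We make no claim about generic likelihoods with one confounded pair, and we do not know the smallest number of models for which the question is undecidable.

**Summary** With finitely many models, uniform stability can be checked by comparing likelihoods and payoffs. In identified problems it implies positive attractiveness. Once one pair of models may be confounded, no algorithm determines whether that implication holds.

## A Appendix

Section A.1 collects preliminary lemmas, Section A.2 constructs the problem in Proposition 1, and Section A.3 proves the results in the text.

### A.1 Preliminary Lemmas and Definitions

Let $\bar u=1+\max|u|$. By Assumption 1 and compactness, there is $\underline p>0$ such that $p_b(y)\ge\underline p$ whenever $p\in\Theta$ and $p^*_b(y)>0$. The function $V$ is weakly continuous, because it is a uniform limit of finite-horizon values, each a maximum of finitely many continuous linear functions. The same holds for the value of starting with a given action. Hence the set of beliefs at which a given action is optimal is closed.

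Fix a uniformly strict BN-E $a$, and let
$$N_\gamma=\Big\{p\in\Theta:H(p^*_a,p_a)<\min_{q\in\Theta}H(p^*_a,q_a)+\gamma\Big\}.$$
By continuity and compactness, there are $\gamma,\zeta>0$, independent of $\beta$, such that
$$U(a,p)\ge U(b,p)+\zeta\qquad\text{for all }p\in N_{3\gamma},\ b\ne a.\tag{1}$$
Put $N=N_\gamma$. This set is open in $\Theta$, contains $\hat\Theta(a)$, and is a union of $a$-classes.

The first lemma is a version of the stability theorem of FLS. We prove it because we make no decay assumption.

**Lemma 1.** *For each $\beta$ there is $\varepsilon>0$ such that, from any belief $\nu$ with $\nu(N)>1-\varepsilon$, every optimal policy plays $a$ forever with probability at least $1/2$.*

**Proof.** Compare always playing $a$ with a plan that starts with another action. By (1), the former gains at least $(1-\beta)\zeta$ under each model in $N_{3\gamma}$. It loses at most $2\bar u$ under any other model. So $a$ is the only optimal action at $\mu$ whenever
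$$\frac{\mu(\Theta\setminus N_{3\gamma})}{\mu(N)}<\frac{(1-\beta)\zeta}{2\bar u}.\tag{2}$$

Let $f_t$ be the empirical distribution of $t$ independent draws from $p^*_a$. The log likelihoods are uniformly bounded, so by the strong law there is $T$ such that, with probability at least $1/2$,
$$\sup_{p\in\Theta}|H(f_t,p_a)-H(p^*_a,p_a)|\le\gamma\qquad\text{for all }t\ge T.$$
On this event, at every $t\ge T$, each model in $N$ has at least the likelihood of each model outside $N_{3\gamma}$. Before $T$, all likelihood ratios are at most $\underline p^{-T}$. So while $a$ is played, the left side of (2) is at most $\underline p^{-T}\varepsilon/(1-\varepsilon)$. For small $\varepsilon$, (2) holds forever by induction. ∎

Given a prior and an optimal policy, let $\mathbb Q$ be the *subjective law*: a model $\tilde p$ is drawn from $\mu_0$ and then generates the outcomes. Let $\mu_\infty$ be the conditional distribution of $\tilde p$ given the infinite history. The next lemma is the standard argument of Easley and Kiefer (1988).

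**Lemma 2.** *$\mathbb Q$-almost surely, $\mu_t\to\mu_\infty$ weakly and $\mu_t(N)\to\mu_\infty(N)$. Moreover, $\mathbb Q$-almost surely, every action $b$ played infinitely often is self-confirming under $\tilde p$ and satisfies*
$$\mu_\infty(\mathcal E_b(\tilde p))=1,\qquad V(\mu_\infty)=U(b,\tilde p).$$

**Proof.** For the convergence statements, apply the martingale convergence theorem to the indicator of $N$ and to a countable dense set of continuous functions.

On the event that $b$ is played infinitely often, the empirical distribution of the outcomes following $b$ converges almost surely to $\tilde p_b$. The history therefore determines $\tilde p_b$ on this event, so $\mu_\infty(\mathcal E_b(\tilde p))=1$.

By closedness, $b$ is optimal at $\mu_\infty$. It leaves that belief unchanged, so the Bellman equation gives $V(\mu_\infty)=U(b,\mu_\infty)=U(b,\tilde p)$. Any action $c$ can be played forever, so $V(\mu_\infty)\ge U(c,\mu_\infty)$. Thus $b$ is self-confirming. ∎

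**Lemma 3.** *If $\mathbb Q[\tilde p\in N\text{ and }a\text{ is played infinitely often}]>0$, then play converges to $a$ with positive $\mathbb P_\pi$-probability.*

**Proof.** On the stated event $\mathcal E_a(\tilde p)\subseteq N$, so $\mu_t(N)\to1$ almost surely by Lemma 2. Hence some finite history with positive $\mathbb Q$-probability has $\mu_t(N)>1-\varepsilon$. By Assumption 1 it has positive $\mathbb P_\pi$-probability. Apply Lemma 1 after that history. ∎

For completeness, we recall the proof of the known result on mortality.

**Lemma 4.** *Mortality of two-counter machines is $\Pi^0_2$-complete.*

**Proof.** Membership follows from the definition. For hardness we use the standard fact that it is $\Pi^0_2$-complete to decide whether a machine $M_0$, with any number of counters, halts from its initial state on every input.

Build $M_1$ with four further counters $i,i',t,t'$. Before each move of $M_0$, it transfers one unit from $t$ to $t'$, and it halts if $M_0$ does. If $t$ is empty, it instead *resets*. A reset empties the counters of $M_0$, moves $i'$ into $i$, and then moves $i$ into both $i'$ and the input counter. It next moves $t'$ into $t$, adds one to $t$, and restarts $M_0$.

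From any configuration, $M_1$ eventually halts or begins a full reset. After that it runs $M_0$ on the fixed input $i+i'$ with increasing time limits. So $M_1$ is mortal exactly when $M_0$ halts on every input.

Now use the encoding of Minsky (1967). The counters of $M_1$ become the exponents of distinct primes in one counter, and a second counter is scratch space. Each instruction becomes a finite block of consecutive loops, each of which empties one counter while adding to the other. Begin every block by emptying the second counter and halting if the first is zero. From any configuration the current block ends, after which the machine halts or simulates $M_1$ from some configuration. Every configuration of $M_1$ has an encoding, so the new machine is mortal exactly when $M_1$ is. ∎

### A.2 The Construction

Fix $M$ and $\bar\beta$. Let $Z=\{0,1\}\times\{0,1,2,3\}$, let $o=(0,0)$, and let $Y=Z\cup\{\varnothing\}$. The models are $\Theta=\{p^z:z\in Z\}\cup\{\hat p\}$. The *table* of a belief $\mu$ is the distribution $m\in\Delta(Z)$ with
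$$m(o)=\mu(p^o)+\mu(\hat p),\qquad m(z)=\mu(p^z)\quad(z\ne o).$$
We write $\|\cdot\|$ for the Euclidean norm.

**Experiments** For $z=(i,j)$ and $y=(k,l)$ in $Z$, let
$$K(y\mid z)=\tfrac1{15}\,2^{\mathbf 1\{k=i\}}\,2^{\mathbf 1\{l=j\}}.$$
This is a stochastic matrix. It is invertible, because $15K$ is the Kronecker product of two matrices of the form identity plus all-ones.

Let $\rho=\sigma^4$, with $\sigma>1$ rational. For $v\in\{-\bar s,\dots,\bar s\}^3$, put $v_0=0$ and $w_v(i,j)=\rho^{iv_j}$. Let $c_v$ be the solution of
$$\sum_{y\in Z}K(y\mid z)c_v(y)=1/w_v(z)\qquad(z\in Z).$$
As $\sigma\to1$, each $c_v$ tends to the all-ones vector. We can therefore compute a $\sigma$ for which every $c_v$ is strictly positive and $\rho^{\bar s}\le5/4$. Then
$$K_v(y\mid z)=w_v(z)\,K(y\mid z)\,c_v(y)\tag{3}$$
is a strictly positive, rational, invertible stochastic matrix, and $K_0=K$.

**Reading a Table** For strictly positive $m\in\Delta(Z)$, define $r(m)\in\mathbb R^3$ by
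$$r_j(m)=\log_\rho\frac{m(1,j)\,m(0,0)}{m(0,j)\,m(1,0)},\qquad j=1,2,3.$$
Obtain $h(m)$ from $r(m)$ by truncating the first two coordinates to $[-1,1]$ and the third to $[0,\bar s+1]$. This truncation sends each live configuration to its label. Measure the balance of the table by
$$g(m)=\min\Big\{m(0,0),\ m(1,0),\ \min_{j=1,2,3}\big(m(0,j)+m(1,j)\big)\Big\}.$$

On the convex set $\{g\ge1/100\}$, the ratio
$$\phi_j(m)=\frac{m(1,j)m(0,0)}{m(1,j)m(0,0)+m(0,j)m(1,0)}$$
has denominator at least $10^{-4}$, so it is Lipschitz. The function $h_j$ is a truncation of $\log_\rho(\phi_j/(1-\phi_j))$, so it is Lipschitz in $\phi_j$. Both Lipschitz constants have computable bounds. We can thus compute a positive rational $\eta\le1/1000$ such that, for strictly positive $m,n\in\Delta(Z)$,
$$g(m),g(n)\ge\tfrac1{100}\ \text{ and }\ \|m-n\|\le2\eta\quad\Longrightarrow\quad\|h(m)-h(n)\|_\infty\le\tfrac18.\tag{4}$$

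**Actions** The actions are $a$ and a finite set of *reports*. The reports are strictly positive rational points of $\Delta(Z)$, chosen so that every point of $\Delta(Z)$ is within $\eta$ of one. A report $n$ is:

- *idle* if $g(n)<1/50$;
- a *step with label $e$* if $g(n)\ge1/50$ and $\|h(n)-e\|_\infty\le1/4$ for a label $e$, which is then unique;
- a *probe* otherwise.

This classification is computable, since it compares rational cross ratios with integer powers of $\sigma$. Put $v^b=v(e)$ if $b$ is a step with label $e$, and $v^b=0$ for every other action.

**Models** Let $\delta=(1-\bar\beta)\eta^2/16$. For every action $b$ and all $y,z\in Z$, set
$$p^z_b(y)=\delta K_{v^b}(y\mid z),\qquad p^z_b(\varnothing)=1-\delta.$$
If $b$ is idle or a step, set $\hat p_b=p^o_b$. If $b$ is a probe or $a$, set
$$\hat p_b(y)=\rho\,\delta K(y\mid o)\quad(y\in Z),\qquad\hat p_b(\varnothing)=1-\rho\delta.$$

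For each $b$, the eight vectors $p^z_b$ are linearly independent, even when restricted to $Z$. If $b$ is a probe or $a$, then $\hat p_b-\rho p^o_b$ is nonzero and supported on $\varnothing$, so all nine vectors are independent. Reports near a vertex of $\Delta(Z)$ are idle. Hence $\{\hat p,p^o\}$ is confounded, and it is the only such pair.

**Payoffs** By this linear independence, we can solve for rational payoffs $u$ such that, for every report $n$ and every $z\in Z$,
$$U(n,p^z)=2n(z)-\|n\|^2,\quad U(n,\hat p)=U(n,p^o),\quad U(a,p^z)=-2,\quad U(a,\hat p)=2.$$
All these numbers lie in $[-2,2]$. At a belief $\mu$ with table $m$,
$$U(n,\mu)=\|m\|^2-\|m-n\|^2,\qquad U(a,\mu)=4\mu(\hat p)-2.\tag{5}$$

In the next three lemmas, $\beta\le\bar\beta$ and $\mu$ is a full-support belief with table $m$.

**Lemma 5.** *If $a$ is optimal at $\mu$, then $\mu(\hat p)>1/2$. If a report $n$ is optimal at $\mu$, the following hold.*

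*(i) If $g(m)\ge1/39$, then $n$ is not idle. If $n$ is not idle, then $g(m)\ge1/100$.*

*(ii) If $n$ is a step with label $e$, then the vector with coordinates $\lfloor r_j(m)+1/2\rfloor$ is a live configuration with label $e$.*

*(iii) If $\|r(m)-x\|_\infty\le1/8$ for a live configuration $x$, then $n$ is not a probe.*

**Proof.** Extend $V$ to nonnegative vectors on $\Theta$ by homogeneity of degree one. It is a supremum of linear functions with coefficients in $[-2,2]$, so it is 2-Lipschitz in the $\ell^1$ norm.

The expected continuation value of action $b$ is $\sum_yV\big((\mu(p)p_b(y))_{p\in\Theta}\big)$. Every model gives $Z$ probability at most $2\delta$. So the terms with $y\in Z$ total at most $4\delta$ in absolute value, and the term with $y=\varnothing$ is within $4\delta$ of $V(\mu)$. The continuation values of any two actions therefore differ by at most $16\delta$. It follows that an optimal action is within $16\delta/(1-\beta)\le\eta^2$ of maximizing $U(\cdot,\mu)$.

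Some report is within $\eta$ of $m$, so by (5) every optimal action has current expected payoff at least $\|m\|^2-2\eta^2$. This is positive because $\|m\|^2\ge1/8$, which proves the claim about $a$. For an optimal report it gives $\|m-n\|\le2\eta$. Thus $|g(m)-g(n)|\le4\eta\le0.004$, which proves (i).

If $n$ is not idle, (4) now gives $\|h(m)-h(n)\|_\infty\le1/8$. In case (ii), therefore, $\|h(m)-e\|_\infty\le3/8$. This means that $|r_3(m)-e_3|\le3/8$. For $j=1,2$, it means that $|r_j(m)|\le3/8$ if $e_j=0$, and that $r_j(m)\ge5/8$ if $e_j=1$. This proves (ii).

In case (iii), $h(m)$ is within $1/8$ of the label of $x$. If $n$ is not idle, $h(n)$ is within $1/4$ of that label, so $n$ is a step. ∎

**Lemma 6.** *Bayesian updating has the following effects.*

*(i) After an idle report or a step $b$, outcome $\varnothing$ leaves $\mu$ unchanged, and every outcome in $Z$ adds $v^b$ to $r(m)$. The ratio $\mu(\hat p)/\mu(p^o)$ does not change.*

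*(ii) After a probe or $a$, every outcome in $Z$ multiplies $\mu(\hat p)/\mu(p^o)$ by $\rho$.*

*(iii) After any action, outcome $o$ multiplies $\mu(p^z)/\mu(p^o)$ by at most $5/8$ for each $z\ne o$.*

**Proof.** In (i), $\hat p_b=p^o_b$, and all models give $\varnothing$ the same probability. By (3), the table after $y\in Z$ is proportional to $m(z)w_{v^b}(z)K(y\mid z)$. The factor $K(y\mid(i,j))$ is a function of $i$ times a function of $j$, so it cancels from each cross ratio. The factor $w_{v^b}$ multiplies the $j$th cross ratio by $\rho^{v^b_j}$.

Part (ii) follows from the definition of $\hat p$. In (iii), the multiplier is $w_{v^b}(z)K(o\mid z)/K(o\mid o)\le\frac54\cdot\frac12$. ∎

**Lemma 7.** *From $\mu$, under any optimal policy, some finite and possibly empty sequence of outcomes in $Z$ leads the agent to choose an action that is not an idle report.*

**Proof.** After an idle report, outcome $(k,l)$ doubles row $k$ and column $l$ of the table, up to normalization. We construct a sequence of such operations that makes $g\ge1/39$.

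First double one row repeatedly until $m(1,0)/m(0,0)\in[1/2,2]$. Next, note that the pair of outcomes $(0,l),(1,l)$ multiplies column $l$ by four relative to the others, and preserves the ratios within columns. Apply such a pair whenever column $l$ has less than a quarter of the mass of the heaviest column. The heaviest column stays heaviest, so this process ends. Each column then has mass at least $1/13$, and both entries of column $0$ are at least $1/39$.

Give these outcomes to the agent. Either they choose a non-idle action along the way, or they reach the final table and do so there by Lemma 5(i). ∎

### A.3 Proofs of the Results in the Text

**Proof of Theorem 1.** Let $F_b$ be the set of models under which $b$ is self-confirming. We first show that it is closed. Suppose $q^k\to q$, and let $\nu^k\in\Delta(\mathcal E_b(q^k))$ be beliefs to which $b$ is a best reply. Pass to a subsequence with $\nu^k\to\nu$. Then $b$ is a best reply to $\nu$, and
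$$\int\|p'_b-q_b\|\,d\nu(p')=\lim_k\int\|p'_b-q^k_b\|\,d\nu^k(p')=0.$$
So $q\in F_b$.

The set $N\setminus\bigcup_{b\ne a}F_b$ is therefore open in $\Theta$. It contains $p$, so it has positive prior probability. When $\tilde p$ lies in this set, Lemma 2 implies that almost surely only $a$ is played infinitely often. Apply Lemma 3. ∎

**Proof of Theorem 2.** We first find distinct actions $a,b$ and an $a$-class $C$ that contains no entire $b$-class. Let $c$ confound $p$ and $q$, and let $d$ be an action with $p_d\ne q_d$. If $\mathcal E_d(p)$ contains no $c$-class, take $(a,b,C)=(d,c,\mathcal E_d(p))$. Otherwise it contains a $c$-class $C'$. This class does not contain $p$, since it would then contain $q$. So $C'$ is a proper subset of a $d$-class, and we take $(a,b,C)=(c,d,C')$.

By convex position we can choose $u(a,\cdot)$ so that $U(a,\cdot)=1$ on $C$ and $U(a,\cdot)\le-1$ off $C$. Let $b$ always pay $0$, let every other action always pay $-1$, and take $p^*\in C$. Then $\hat\Theta(a)=C$, so $a$ is a uniformly strict BN-E.

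Given $\beta$, take $\epsilon>0$ with $\epsilon<(1-\epsilon)(1-\beta)$. Choose a prior that gives $C$ conditional probability at most $\epsilon$ within every $b$-class. Playing $b$ preserves these conditional probabilities, so $\mu_t(C)\le\epsilon$ as long as only $b$ has been played. A plan that starts with any other action is then worth at most $\epsilon-(1-\epsilon)(1-\beta)<0$. So the agent plays $b$ forever. ∎

**Proof of Theorem 3.** Since $A$ is finite, it suffices to consider one uniformly strict BN-E $a$. Let $\bar V=\int\max_bU(b,p)\,d\mu_0(p)$. The agent can sample each action $k$ times and then play the one with the highest sample mean forever. Letting $\beta\to1$ and then $k\to\infty$ shows that $\liminf_{\beta\to1}V(\mu_0)\ge\bar V$. Hence, for all $\beta$ close enough to 1,
$$V(\mu_0)>\bar V-\zeta\mu_0(N).\tag{6}$$

The function $V$ is convex, bounded, and continuous, and beliefs form a $\mathbb Q$-martingale. So $\mathbb E_{\mathbb Q}V(\mu_\infty)\ge V(\mu_0)$. If the hypothesis of Lemma 3 failed, Lemma 2 and (1) would give, almost surely,
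$$V(\mu_\infty)\le\max_bU(b,\tilde p)-\zeta\,\mathbf 1\{\tilde p\in N\}.$$
Taking expectations contradicts (6). So Lemma 3 applies. ∎

**Proof of Proposition 1.** (i) We have $\hat\Theta(a)=\{\hat p\}$. Under $\hat p$, action $a$ has expected payoff 2, and by (5) every report has expected payoff at most 1.

(ii) Suppose $M$ is mortal, and fix an optimal policy. We claim that from every full-support belief, some finite sequence of outcomes in $Z$ leads to a probe or to $a$.

If not, repeated use of Lemma 7 gives an infinite path on which all outcomes lie in $Z$, all actions are idle reports or steps, and steps occur infinitely often. Along this path, round $r(m)$ as in Lemma 5(ii). By Lemmas 5(ii) and 6(i), the rounded vector is unchanged by idle reports. At each step it is a live configuration and is replaced by its successor under $M$. This is an infinite run of $M$, a contradiction.

Now start from any prior. Apply the claim repeatedly, following each probe or play of $a$ with an outcome in $Z$. By Lemma 6(i)–(ii), this makes $\mu(\hat p)/\mu(p^o)$ as large as we like. Then append many copies of outcome $o$. They do not lower this ratio, and by Lemma 6(iii) they make $\mu(p^z)/\mu(p^o)$ as small as we like for every $z\ne o$.

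So some finite history has $\mu(\hat p)>1-\varepsilon$, with $\varepsilon$ as in Lemma 1. This history has positive probability because $p^*$ is strictly positive, and Lemma 1 completes the argument.

(iii) Suppose $M$ runs forever from $x$. Consider the priors with
$$\|r(m)-x\|_\infty<1/8,\qquad\mu(\hat p)<\mu(p^o).\tag{7}$$
They form an open set. It is nonempty, because the table $m(i,j)\propto\rho^{ix_j}$, with $x_0=0$, has $r(m)=x$.

At a belief satisfying (7), Lemma 5 rules out $a$ and all probes, and any optimal step has the label of $x$. By Lemma 6(i), after every outcome the posterior again satisfies (7), for either $x$ or its successor. By induction, $a$ is never played. ∎

**Proof of Theorem 4.** *Hardness.* Apply Lemma 4 and Proposition 1 with $\bar\beta=\beta$. Taking $p^*=\hat p$ gives a correctly specified problem.

Alternatively, keep $p^*_a=\hat p_a$. For each report $n$, choose $z\ne o$ with $n(z)\le1/7$, and set $p^*_n=p^z_n$. Then $\hat\Theta(n)=\{p^z\}$. The report $n$ is at distance at least $6/7$ from the point mass on $z$, so by (5) it is not a best reply to $p^z$. Thus $a$ is the only BN-E.

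*Membership.* With rational data, comparing values of $H$ amounts to comparing products of rational powers of rationals. So the KL minimizers are computable, and the restrictions in the theorem are decidable.

Let $G_k=\{\nu:\nu(\hat\Theta(a))>1-1/k\}$. If play converges to $a$, the strong law implies that almost surely beliefs enter every $G_k$. Together with Lemma 1, this shows that $a$ is positively attractive exactly when, for every $k$, prior, and optimal policy, some finite sequence of outcomes leads into $G_k$.

Put $W_{k,0}=G_k$. Let $W_{k,t+1}$ consist of $G_k$ and the beliefs at which every action either is not optimal or has an outcome leading into $W_{k,t}$. These sets increase with $t$, and we let $W_k$ be their union. From $W_k$, every optimal policy can reach $G_k$. At a belief outside $W_k$, finiteness of $A$ gives an optimal action all of whose outcomes lead outside $W_k$. Selecting these actions gives an optimal policy that never reaches $G_k$ from such a belief. So positive attractiveness is equivalent to
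$$\{\nu:\nu(p)\ge1/l\text{ for all }p\in\Theta\}\subseteq W_k\qquad\text{for all }k,l\ge1.\tag{8}$$

Call a set of beliefs *effectively open* if it is the union of a computably enumerable list of sets, each defined by finitely many strict rational linear inequalities. Action $b$ is not optimal at $\nu$ exactly when, for some $T\ge1$, some $T$-period plan beats all $T$-period plans that start with $b$ by more than $2\bar u\beta^T$. This condition defines an effectively open set. Effective openness is preserved by finite intersections, enumerable unions, and preimages under Bayesian updating. So $W_k$ is effectively open, uniformly in $k$ and the problem.

By compactness, an inclusion in (8) holds exactly when finitely many of the listed sets cover the polytope on the left. Whether a given finite collection does so can be decided by linear programming. Thus (8) is a $\Pi^0_2$ statement. ∎

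**Proof of Corollary 2.** A complete list as in (i) would make positive attractiveness or its negation computably enumerable, contradicting Theorem 4.

For (ii), suppose such an algorithm exists. Given $M$ and a live configuration $x$, take the problem of Proposition 1 with $\bar\beta=\beta$ and $p^*=\hat p$. Compute a rational prior with $r(m)=x$ and $\mu_0(\hat p)<\mu_0(p^o)$, and let $f$ be the algorithm's output. Define
$$X_t=\sqrt{\frac{\mu_t(p^{(1,0)})}{\mu_t(\hat p)}},\qquad\lambda=\max_{b\in A}\sum_{y\in Y}\sqrt{\hat p_b(y)\,p^{(1,0)}_b(y)}.$$
No action confounds these two models, so $\lambda<1$. Bayes rule gives $\mathbb E[X_t]\le\lambda^tX_0$ under every policy.

Suppose $M$ has not halted after $T$ moves from $x$. As in the proof of Proposition 1(iii), the agent must choose a probe before playing $a$, and cannot choose one at $\mu_0,\dots,\mu_T$. When a probe is chosen at $\mu_t$, Lemma 5(i) gives $\mu_t(p^{(1,0)})\ge1/100$, so $X_t\ge1/10$. By Markov's inequality, under every optimal policy,
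$$\mathbb P_\pi[a\text{ is ever played}]\le\frac{10X_0\lambda^T}{1-\lambda}.$$

Compute $T=T(M,x)$ for which the right side is less than $f$. If $M$ is mortal, then $a$ is positively attractive, so $M$ must halt from $x$ within $T(M,x)$ moves. Hence $M$ fails to be mortal exactly when some live $x$ has not halted after $T(M,x)$ moves. This makes the negation of mortality computably enumerable, contradicting Lemma 4. ∎

## References

Aghion, P., P. Bolton, C. Harris, and B. Jullien (1991). "Optimal Learning by Experimentation". *Review of Economic Studies* 58, pp. 621–654.

Ben-Amram, A. M. (2013). "Mortality of Iterated Piecewise Affine Functions over the Integers: Decidability and Complexity". *Proceedings of STACS 2013*.

Blondel, V. D., O. Bournez, P. Koiran, C. H. Papadimitriou, and J. N. Tsitsiklis (2001). "Deciding Stability and Mortality of Piecewise Affine Dynamical Systems". *Theoretical Computer Science* 255, pp. 687–696.

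Brier, G. W. (1950). "Verification of Forecasts Expressed in Terms of Probability". *Monthly Weather Review* 78, pp. 1–3.

Easley, D. and N. M. Kiefer (1988). "Controlling a Stochastic Process with Unknown Parameters". *Econometrica* 56, pp. 1045–1064.

Esponda, I. and D. Pouzo (2016). "Berk-Nash Equilibrium: A Framework for Modeling Agents with Misspecified Models". *Econometrica* 84, pp. 1093–1130.

Esponda, I., D. Pouzo, and Y. Yamamoto (2021). "Asymptotic Behavior of Bayesian Learners with Misspecified Models". *Journal of Economic Theory* 195, 105260.

Frick, M., R. Iijima, and Y. Ishii (2023). "Belief Convergence under Misspecified Learning: A Martingale Approach". *Review of Economic Studies* 90, pp. 781–814.

Fudenberg, D., G. Lanzani, and P. Strack (2021). "Limit Points of Endogenous Misspecified Learning". *Econometrica* 89, pp. 1065–1098.

Jin, D. J. (2026). "Singular Equilibrium and Selection of Narratives". arXiv: 2610.11615.

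Kurtz, S. A. and J. Simon (2007). "The Undecidability of the Generalized Collatz Problem". *Theory and Applications of Models of Computation*, LNCS 4484, pp. 542–553.

Madani, O., S. Hanks, and A. Condon (2003). "On the Undecidability of Probabilistic Planning and Related Stochastic Optimization Problems". *Artificial Intelligence* 147, pp. 5–34.

Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Mosteller, F. (1968). "Association and Estimation in Contingency Tables". *Journal of the American Statistical Association* 63, pp. 1–28.

Satpathy, A. (2026). "Coarse Learning in Markov Decision Problems". arXiv: 2612.17088.

Slivkins, A., Y. Xu, and S. Zuo (2025). "Greedy Algorithm for Structured Bandits: A Sharp Characterization of Asymptotic Success / Failure". arXiv: 2503.04010.
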